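# How Far Ahead Must One Look to Find the Source of a Cascade?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study limited look-ahead in the Bayesian problem of locating the source of a cascade from noisy signals. The optimal rule of Sridhar and Poor stops once no future stopping time promises a gain in accuracy worth the additional infections. We ask how much of the future must be examined. In the $d$-dimensional lattice with $n$ candidate sources, we find an explicit critical horizon, which is a constant fraction of the optimal running time. Above it, the look-ahead rule stops at exactly the optimal time with high probability. Below it, the rule stops early, and its Bayes risk is polynomial in $n$ rather than polylogarithmic. For Gaussian signals the same horizon is the threshold for asymptotically optimal risk. It equals 17.6%, 8.2% and 56.8% of the running time in dimensions one, two and three. For other signals, rare events can keep the risk polynomial above the critical horizon.

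## 1. Introduction

A monitor who watches an epidemic through unreliable tests must decide when to name its source. Waiting improves the estimate but lets the epidemic grow. Sridhar and Poor [1] solved a Bayesian version of this problem. Their rule weighs stopping now against every way of stopping later, so each decision involves the entire future. The usual substitute for such a rule is to plan only $k$ steps ahead and to plan again after each observation.

In this paper we determine how large $k$ must be in lattices. There are two obstructions. At the start, a short look barely moves the estimate, and in dimension three or more this makes the rule give up immediately. Near the end, distant false candidates keep the posterior variance large, but they are too unlikely for a short look to reveal the value of ruling them out. Each obstruction has its own critical horizon, and the larger one is the exact threshold.

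### 1.1. The cascade and its signals

Let $\mathcal N_v(t)=\{u\in\mathbb Z^d:\|u-v\|_1\le t\}$, and let $\partial\mathcal N_v(t)$ be the corresponding sphere. We drop $v$ when only cardinality matters. "Distance" means $\ell_1$ distance, and $\|\cdot\|$ is the Euclidean norm. The source $v_0$ is uniform on $V_n=\mathcal N_0(R)$, where $n=|V_n|\asymp R^d\to\infty$.

At each time $t\ge0$, every vertex $u$ emits a signal $y_u(t)$. Given $v_0$, the signals are independent, with law $Q_1$ if $u\in\mathcal N_{v_0}(t)$ and $Q_0$ otherwise. The laws $Q_0\ne Q_1$ are fixed and mutually absolutely continuous. With $\ell=\log(dQ_1/dQ_0)$, we assume that
$$\Lambda(\theta):=\log\mathbb E_{Q_0}e^{\theta\ell}<\infty\qquad\text{for all }\theta\in\mathbb R.$$
This covers finite alphabets, Gaussian shifts and Poisson counts.

### 1.2. Formulation as a look-ahead problem

Let $\mathcal F_t$ be generated by the signals up to time $t$. Write $\hat v(t)=\mathbb E[v_0\mid\mathcal F_t]$ and $S_t=\mathbb E[\|v_0-\hat v(t)\|^2\mid\mathcal F_t]$. The Bayes risk of a stopping time is
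$$\mathcal R(T)=\mathbb E\big[S_T+|\mathcal N(T)|\big].\tag{1}$$
Put $f_s(T)=\|\hat v(T)-\hat v(s)\|^2-(|\mathcal N(T)|-|\mathcal N(s)|)$. The *$k$-step look-ahead rule* is
$$T^{(k)}=\min\Big\{s\ge0:\ \operatorname*{ess\,sup}_{s\le T\le s+k}\mathbb E[f_s(T)\mid\mathcal F_s]=0\Big\},\tag{2}$$
where $T$ ranges over stopping times. By [1, Theorem 1], $T_{opt}:=T^{(\infty)}$ minimizes (1). Let $T_+=\min\{s:S_s\le|\partial\mathcal N(s)|\}$. Since $T^{(k)}$ increases with $k$, [1, Corollary 1] gives
$$T^{(k)}\le T_{opt}\le T_+.\tag{3}$$

### 1.3. Related work

Source estimation from a snapshot goes back to Shah and Zaman [4]. The closest work to this paper is [1], which shows that $T_{opt}$ and $T_+$ have order $(\log n)^{1/(d+1)}$. Its lower bound uses a rule $T_r$ that looks ahead to one sufficiently late time $r$. Later work treats graph-distance loss, with first-order asymptotics on trees and orderwise bounds on lattices [2], as well as random cascades [3]. These papers do not determine how much look-ahead is needed.

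Look-ahead rules are classical, and one step suffices in monotone problems [5, 6]. They are known to stop prematurely when information has increasing returns [7, 8]. Our results give a sharp threshold for this effect.

Several ingredients are borrowed. The likelihoods of false sources behave like Derrida's random energy model [9], a connection developed for parameter estimation by Merhav [10]. The constant $x_*$ below is an analogue of Forney's decision-feedback exponent [11], and $\Xi$ has the form of Arimoto's exponent [12]. Lemma 5 uses Gallager's bounding method [13], and Lemma 8 applies the standard covariance inequality of estimation theory.

## 2. Deriving the critical horizon

Define the *gain* of looking $k$ steps ahead by
$$G_s:=\mathbb E\big[\|\hat v(s+k)-\hat v(s)\|^2\mid\mathcal F_s\big]=S_s-\mathbb E[S_{s+k}\mid\mathcal F_s].\tag{4}$$
No stopping time in $[s,s+k]$ gains more than $G_s$, and continuing costs at least one infection. On the other hand, $T=s+k$ is allowed in (2). Hence
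$$G_s\le1\ \Rightarrow\ T^{(k)}\le s,\qquad\quad T^{(k)}=s\ \Rightarrow\ G_s\le|\mathcal N(s+k)|.\tag{5}$$
The cost on the right will be polylogarithmic, so we need the exponent of $n$ in $G_s$.

Let $h(t)=\sum_{j=0}^t|\mathcal N(j)|$ and $\tau=(2^{-d}(d+1)!\log n)^{1/(d+1)}$, so that $h(\lfloor\tau\rfloor)\sim\log n$. We measure time $s$ by $x=h(s)/\log n$. If $k\sim\kappa\tau$, the look-ahead window has asymptotic length
$$\delta_\kappa(x)=(x^{1/(d+1)}+\kappa)^{d+1}-x$$
on this scale. Put $a=2/d$, so that $R^2\asymp n^a$, and set
$$D=\Lambda'(1),\quad J=\Lambda'(1)-\Lambda'(0),\quad I(\theta)=\theta\Lambda'(\theta)-\Lambda(\theta),\quad\Psi(\theta)=\Lambda(1+\theta)+\Lambda(-\theta).$$
Here $D=D(Q_1\|Q_0)$, and $J=\Psi'(0)$ is the symmetrized divergence.

The total likelihood of the distant false sources is governed by
$$\varphi(x)=\min_{0<\theta\le1}\frac{1+x\Lambda(\theta)}{\theta}.\tag{6}$$
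Let $\beta=\beta(x)$ be the minimizer. For $x\le1/D$ we have $\beta=\varphi=1$. For $x\ge1/D$ we have $xI(\beta)=1$ and $\varphi=x\Lambda'(\beta)$, and we define the *lead* of the true source by $g(x)=xD-\varphi(x)$. Then $g(1/D)=0$, the ratio $g(x)/x$ increases, and $g'=D-\Lambda(\beta)/\beta\ge D$.

Let $x_*$ solve $g(x_*)=a$. The critical horizon is $\kappa_*=\max\{\kappa_0,\kappa_1\}$, where
$$\kappa_0=\Big(\sup_{0<\theta\le1}\frac{(\theta-a)_+}{\Lambda(1+\theta)}\Big)^{\frac1{d+1}},\qquad\kappa_1=\Big(x_*+\frac aJ\Big)^{\frac1{d+1}}-x_*^{\frac1{d+1}}.\tag{7}$$

To interpret $\kappa_0$, note that a short initial look moves $\hat v$ by about $R/\sqrt n$. This tends to zero exactly when $d\ge3$, which is also when $\kappa_0>0$. To interpret $\kappa_1$, suppose that a rival trailing by a factor $n^a$ is in fact the source. It needs a window with $\delta J\ge a$ to catch up.

Finally, define
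$$\Xi_\delta(z)=\max_{0\le\theta\le1}[\theta z-\delta\Lambda(1+\theta)],\qquad\Gamma(x,\delta)=a-g(x)-\max_{0\le\theta\le1}[\theta g(x)-\delta\Psi(\theta)].\tag{8}$$
The function $\Xi_\delta$ is nondecreasing and 1-Lipschitz, and it vanishes for $z\le\delta D$.

**Lemma 1.** *For $\kappa>0$, the function $x\mapsto\Gamma(x,\delta_\kappa(x))$ on $[1/D,\infty)$ has a unique zero $x_\kappa$, where it changes from positive to negative. We have $1/D<x_\kappa\le x_*$, and $x_\kappa=x_*$ if and only if $\kappa\ge\kappa_1$.*

*Proof.* The ratio $g(x)/x$ increases, $\delta_\kappa(x)/x$ decreases, and $\Psi\ge0$ on $[0,1]$. So $\Gamma(x,\delta_\kappa(x))/x$ is strictly decreasing. At $1/D$ we have $\Gamma=a$. At $x_*$ we have $\Gamma\le0$, and by convexity of $\Psi$ equality holds exactly when $\delta_\kappa(x_*)J\ge a$. ∎

## 3. Performance of look-ahead in lattices

**Theorem 1.** *Let $k/\tau\to\kappa\in(0,\infty)$.*

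*(a) If $\kappa<\kappa_0$, then $\mathbb P(T^{(k)}=0)\to1$ and $\mathcal R(T^{(k)})\ge(1-o(1))\,\mathbb E\|v_0\|^2\asymp n^a$.*

*(b) If $\kappa>\kappa_0$, then $T^{(k)}/\tau\to x_\kappa^{1/(d+1)}$ in probability. If also $\kappa<\kappa_1$, then $\log_nS_{T^{(k)}}\to a-g(x_\kappa)>0$ in probability, so $\mathcal R(T^{(k)})\ge n^{a-g(x_\kappa)-o(1)}$.*

*(c) If $\kappa>\kappa_*$, then $\mathbb P(T^{(k)}=T_{opt}=T_+)\to1$.*

In particular, $T_{opt}/\tau\to x_*^{1/(d+1)}$ in probability. The lower bounds on risk are proved for $\mathbb ES_{T^{(k)}}$. Since $S$ is a bounded supermartingale, they also hold for all shorter horizons, including bounded ones. By contrast, $\mathcal R(T_{opt})\asymp\tau^d$ (Appendix C).

The loss can be as large as $n^a$, so part (c) does not by itself control the risk. The next theorem addresses this.

**Theorem 2.** *Let $k/\tau\to\kappa\in(0,\infty)$.*

*(a) If $Q_0,Q_1$ are Gaussian with equal variances and $\kappa>\kappa_*$, then $\mathcal R(T^{(k)})/\mathcal R(T_{opt})\to1$ in every dimension.*

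*(b) For $d=1$, there are laws on four letters, a value $\kappa>\kappa_*$ and $c>0$ such that $\mathcal R(T^{(k)})\ge n^c$ for large $n$.*

For Gaussian signals, $\Lambda(\theta)=D\theta(\theta-1)$ and $Dx_*=\frac14(1+\sqrt{1+4/d})^2$. As fractions of the optimal running time, the two horizons do not depend on the signal strength:

| $d$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\kappa_0/x_*^{1/(d+1)}$ | 0 | 0 | **0.568** | **0.703** |
| $\kappa_1/x_*^{1/(d+1)}$ | **0.176** | **0.082** | 0.049 | 0.032 |

We now set up the proofs. Fix $\bar x>x_*$, let $\bar s$ be the last time with $h(\bar s)\le\bar x\log n$, and put $\rho=\bar s+k$ and $\omega=(\log n)^{2/3}$. For $s\le\bar s$, write
$$t=s+k,\qquad x=\frac{h(s)}{\log n},\qquad\delta=\frac{h(t)-h(s)}{\log n}=\delta_\kappa(x)+o(1).$$
Error terms are uniform in $s$ and in the source. Constants $c,C>0$ may change from line to line.

The posterior at time $s$ is $\pi_u=X_u/Z$, where
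$$X_u=X_u(s)=\prod_{j\le s}\prod_{w\in\mathcal N_u(j)}e^{\ell(y_w(j))},\qquad Z=\sum_{u\in V_n}X_u.$$
With $v=v_0$, split the candidates into the near set $K=V_n\cap\mathcal N_v(2\rho)$ and the far set $F=V_n\setminus K$. Define
$$W_s=X_v^{-1}\sum_{u\in F}\|u-v\|^2X_u.$$
The following four lemmas are proved in Appendices A and B. The first says that the far set accounts for the posterior variance.

**Lemma 2.** *With probability tending to one, for all $s\le\bar s$ with $x\ge1/D$,*
$$W_s=n^{a-g(x)}e^{O(\omega)},\qquad\pi_v^2W_s\le S_s\le W_s+o(1).$$
*Moreover, $\pi_v\ge e^{-C\omega}$ and $1-\pi_v\le n^{-g(x)}e^{C\omega}+o(1)$.*

The next two describe how much of this variance a look-ahead can remove.

**Lemma 3.** *With probability tending to one, for all $s\le\bar s$,*
$$G_s\ge n^{a-\Xi_\delta(1-xD)-o(1)}\qquad\text{if }x\le1/D,$$
$$n^{\Gamma(x,\delta)-o(1)}\le G_s\le n^{\Gamma(x,\delta)+o(1)}+o(1)\qquad\text{if }x\ge1/D.$$

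**Lemma 4.** $\ \mathbb EG_0\le\mathbb E\|\hat v(k)\|^2\le n^{a-\Xi_{\kappa^{d+1}}(1)+o(1)}$.

The last shows that a window with $\delta J>a$ removes essentially all of the variance near the optimal time.

**Lemma 5.** *If $\kappa>\kappa_1$, there are $\eta,c>0$ such that, for each $s\le\bar s$ with $x\ge x_*-\eta$, some event $\mathcal O_s$ satisfies*
$$\mathbb P(\mathcal O_s^c)\le n^{-c},\qquad\mathbb E[S_s-G_s;\mathcal O_s]\le e^{-c\tau}.$$

*Proof of Theorem 1.* By (7), $a-\Xi_{\kappa^{d+1}}(1)$ is negative for $\kappa<\kappa_0$ and positive for $\kappa>\kappa_0$.

(a) Lemma 4 and (5) give $\mathbb P(T^{(k)}=0)\to1$. Lemma 4 also gives $\mathbb E\|\hat v(0)\|^2\to0$, so $\mathbb ES_0=\mathbb E\|v_0\|^2-o(1)$. Since $S_0\le R^2\asymp\mathbb E\|v_0\|^2$, the risk bound follows.

(b) Fix a small $\varepsilon>0$. Since $\delta_\kappa(x)\ge\kappa^{d+1}$, Lemmas 1 and 3 show that, with high probability, $G_s\ge n^c$ whenever $x\le x_\kappa-\varepsilon$. They also show that $G_s\le1$ at the first $s$ with $x\ge x_\kappa+\varepsilon$. Now (5) locates $T^{(k)}$, and Lemma 2 gives the variance at that time.

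(c) By (b) and Lemma 1, with high probability the rule stops at a time $s\le\bar s$ with $x\ge x_*-\eta$. By Lemma 5, Markov's inequality and a union bound, we may assume that $S_s\le G_s+1$ at all such times. If $T^{(k)}=s<T_+$, then (5) gives $1<S_s\le|\mathcal N(\rho)|+1$. By Lemma 2,
$$\tfrac12\le W_s\le2|\mathcal N(\rho)|.\tag{9}$$
The same lemma then forces $|g(x)-a|=O(\omega/\log n)$. Since $g'\ge D$, this confines $s$ to a deterministic set of $O(1+\tau\omega/\log n)$ times.

Fix one of them. Given $v$, the variable $\log X_v$ is a sum of $h(s)\asymp\log n$ nondegenerate i.i.d. terms, independent of $(X_u)_{u\in F}$. Conditionally on the latter, (9) places $\log X_v$ in an interval of length $O(\log\log n)$. By the Berry–Esseen theorem this has probability $O(\log\log n/\sqrt{\log n})$. Since $\tau=O(\sqrt{\log n})$, the sum over the relevant times tends to zero. We conclude by (3). ∎

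The argument also settles the behavior of the rule $T_r=\min\{s:\mathbb E[f_s(r)\mid\mathcal F_s]\le0\}$, which satisfies $T_r\le T_{opt}$ by [1, Corollary 1].

**Corollary 1.** *Let $h(r)/\log n\to y<\infty$. Then $\mathbb P(T_r=T_{opt})$ tends to $1$ if $y>x_*+a/J$, and to $0$ if $y<x_*+a/J$.*

*Proof.* Take $t=r$, so that $\delta=y-x+o(1)$. The implications (5) remain valid. The proofs of Lemmas 2 and 3 use only that $t\le\rho=O(\tau)$ and that $\delta$ is bounded away from zero. Lemma 5 also needs $\delta J-a$ bounded below by a positive constant.

If $y>x_*+a/J$, choose $\bar x>x_*$ with $(y-\bar x)J>a$. Then $\Xi_\delta(1-xD)=0$ for $x\le1/D$. Since $(y-x)/x$ decreases, $\Gamma(x,y-x)$ changes sign at $x_*$ as in Lemma 1. The proofs of (b) and (c) now apply unchanged.

If $x_*\le y<x_*+a/J$, then $\Gamma(x,y-x)<0$ for some $x<x_*$, so the rule stops early. If $y<x_*$, use $T_r\le r$. ∎

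## 4. Conclusion

A look-ahead rule reproduces the optimal stopping time above the horizon $\kappa_*\tau$ and has polynomial risk below it. For Gaussian signals this is also the threshold for optimal risk. For general signals, Theorem 2(b) shows that the risk threshold can be larger, and we have not determined it. The critical window around $\kappa_*$ and the corresponding question for random cascades also remain open.

## A. Useful properties of the posterior

Let $\mathbb P_w=\mathbb P(\cdot\mid v_0=w)$, and let $\mathbb P_\infty$ be the law under which all signals are i.i.d. $Q_0$. Put $dQ_\theta=e^{\theta\ell-\Lambda(\theta)}dQ_0$. Under $Q_\theta$, the variable $\ell$ has mean $\Lambda'(\theta)$ and is stochastically increasing in $\theta$.

For tilts in a compact set, Chernoff's bound puts a sum of $O(\log n)$ independent such variables within $\omega$ of its mean, except with probability $2e^{-c(\log n)^{1/3}}$. This survives any polylogarithmic union bound.

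Suppose that $m=O(\log n)$ signals have law $Q_\theta$ and the rest have law $Q_0$. Consider an event of probability at least $1/2$ on which the $\ell$-sum of those $m$ signals is within $\omega$ of $m\Lambda'(\theta)$. By a change of measure, its probability when $Q_\theta$ is replaced by $Q_j$, $j\in\{0,1\}$, is
$$\exp\{-mI(\theta)+jm\Lambda'(\theta)+O(\omega)\}.\tag{10}$$

Two distinct balls of equal radius differ in at least two vertices. Hence, for $w\ne v$,
$$\mathbb E_v(X_w/X_v)^{1/2}\le e^{2s\Lambda(1/2)},\qquad\text{where }\Lambda(1/2)<0.\tag{11}$$
If $\|w-v\|_1>2s$, the factor $s$ in the exponent can be replaced by $h(s)$. Finally, (6) gives
$$\mathbb E_v\sum_{u\in F}X_u^\beta\le n^{1+x\Lambda(\beta)}=n^{\beta\varphi}.\tag{12}$$

Call the two sets $\{u\in V_n:\pm u_1\ge R/2\}$ the *caps*. For any $z\in\mathbb R^d$, there is a unit vector $e$ such that $\langle u-z,e\rangle\ge R/2$ throughout one of the caps.

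**Lemma 6.** *Let $\theta\ge0$ be bounded, with $xI(\theta)\le1$. With $\mathbb P_v$-probability at least $1-n^{-10}$, each cap contains $\lceil n^{1-xI(\theta)}e^{-C\omega}\rceil$ vertices with $X_u\ge n^{x\Lambda'(\theta)}e^{-C\omega}$, at distance more than $4\rho$ from $v$ and from each other.*

*Proof.* Each cap contains $cn/\rho^d$ suitably separated vertices, and their likelihoods are independent. By (10), the number with $\log X_u\ge h(s)\Lambda'(\theta)-\omega$ is binomial with mean at least $n^{1-xI(\theta)}e^{-C_1\omega}$. If this bound is at least $e^\omega$, apply Chernoff's inequality.

Otherwise one vertex suffices, and $xI(\theta)=1-o(1)$. Then $x$, $\theta$ and $I'(\theta)=\theta\Lambda''(\theta)$ are bounded away from zero. Decreasing $\theta$ by $C_2\omega/\log n$ returns us to the first case, and it changes $h(s)\Lambda'(\theta)$ by $O(\omega)$. ∎

**Lemma 7.** *For each $w$ and $s\ge1$ there is $\alpha\in[0,1]$ such that*
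$$\sum_{j\le s}|\mathcal N_v(j)\cap\mathcal N_w(j)|\le(\alpha x+o(1))\log n,\qquad\sum_{s<j\le t}|\mathcal N_v(j)\cap\mathcal N_w(j)|\ge(\alpha\delta-o(1))\log n.$$

*Proof.* Let $\alpha_j$ be the fraction of the unit $\ell_1$ ball covered by its translate by $(w-v)/j$. By convexity, $\alpha_j$ is nondecreasing in $j$. Counting lattice points in a convex set gives $|\mathcal N_v(j)\cap\mathcal N_w(j)|=\alpha_j|\mathcal N(j)|+O(j^{d-1})$, uniformly in $w$. Take $\alpha=\alpha_s$ and note that $\rho^d=o(\log n)$. ∎

*Proof of Lemma 2.* Let $\mathcal G$ be the event that, for every $s\le\bar s$:

- the conclusion of Lemma 6 holds with $\theta=\beta(x)$;
- $|\log X_w-\mathbb E_v\log X_w|\le\omega$ for all $w\in K$;
- $\sum_FX_u^\beta\le n^{\beta\varphi}e^\omega$;
- $\sum_{K\setminus\{v\}}X_w\le e^{-c\tau}X_v$ if $x\ge1/D$.

By Lemma 6, concentration, (11), (12) and Markov's inequality, $\mathbb P(\mathcal G)\to1$. Since $\beta\le1$ is bounded away from zero, $\sum_FX_u\le n^\varphi e^{C\omega}$ on $\mathcal G$. Also $\mathbb E_v\log X_w\le Dh(s)$, with equality at $w=v$.

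Thus on $\mathcal G$ we have $Z\le n^{1+o(1)}$ for $x\le1/D$. For $x\ge1/D$, both $X_v$ and $Z$ equal $n^{xD}e^{O(\omega)}$, and
$$\pi(K\setminus\{v\})\le e^{-c\tau},\qquad\pi(F)\le n^{-g}e^{C\omega},\qquad\pi_u\ge n^{-g}e^{-C\omega},\tag{13}$$
where $u$ is a vertex supplied by Lemma 6 in either cap. This gives the estimates on $W_s$ and $\pi_v$.

Let $A=\sum_u\pi_u\|u-v\|^2$. Then $S_s=A-\|\hat v(s)-v\|^2$, and Cauchy–Schwarz gives $\|\hat v(s)-v\|^2\le(1-\pi_v)A$. Hence $\pi_vA\le S_s\le A$. Finally, $\pi_vW_s\le A\le W_s+4\rho^2e^{-c\tau}$. ∎

## B. Characterizing the gain

Call the signals at times in $(s,t]$ the *window*. Put $L_u=X_u(t)/X_u(s)$ and $M=\sum_u\pi_uL_u$. Given $\mathcal F_s$, the window has law $\mathbb P_\pi=\sum_w\pi_w\mathbb P_w$, with density $M$ relative to $\mathbb P_\infty$. The posterior at time $t$ is $\pi'_u=\pi_uL_u/M$, and $\mathbb E_\infty L_u^\theta=n^{\delta\Lambda(\theta)}$.

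For given $s$ and $t$, the gain is a deterministic function of $\pi$. Lemma 8 and inequality (15) below hold for every $\pi$ and every choice of the auxiliary sets and vertices. We may therefore choose these using $v_0$.

**Lemma 8.** *Let $U\subset V_n$ be nonempty, with mutual distances greater than $4\rho$. Suppose that $\langle u-\hat v(s),e\rangle\ge r\ge2\rho$ on $U$ for a unit vector $e$. Let $B$ be an event determined by window signals outside $\bigcup_{u\in U}\mathcal N_u(3\rho)$. If*
$$\pi\Big(\bigcup_{u\in U}\mathcal N_u(2\rho)\Big)\le\mu\qquad\text{and}\qquad|U|\,\mathbb P_\pi(B)\le\mu n^z\,\mathbb P_\infty(B),$$
*then*
$$G_s\ge r^2\,\pi(U)^2\,\mu^{-1}\,\mathbb P_\infty(B)\,n^{-\Xi_\delta(z)-o(1)}.$$

*Proof.* For $\lambda\ge2$, let $q_0=\mathbb P_\infty(L_u\ge\lambda)$ and $q_1=\mathbb P_u(L_u\ge\lambda)$. Then $q_0\le q_1/\lambda$. By stochastic monotonicity, $q_0\le\mathbb P_w(L_u\ge\lambda)\le q_1$ for all $w$. Define
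$$\Phi=\mathbf 1_B\sum_{u\in U}\big(\mathbf 1\{L_u\ge\lambda\}-q_0\big).$$
Under every $\mathbb P_w$, the event $B$ and the summands are independent. There are two cases.

- If $w$ is at distance more than $2\rho$ from $U$, then $\mathbb E_w\Phi=0$ and $\mathbb E_w\Phi^2\le\mathbb P_w(B)|U|q_0$.
- Otherwise $w$ affects at most one summand, and $\mathbb P_w(B)=\mathbb P_\infty(B)$. Then $\mathbb E_w\Phi\ge0$, $\langle w-\hat v(s),e\rangle\ge0$ and $\mathbb E_w\Phi^2\le\mathbb P_w(B)(|U|q_0+q_1)$. If $w\in U$, then moreover $\mathbb E_w\Phi\ge\mathbb P_\infty(B)q_1/2$.

Averaging over $w$ gives
$$\mathbb E_\pi[\langle v_0-\hat v(s),e\rangle\Phi]\ge\tfrac12r\pi(U)\mathbb P_\infty(B)q_1,\qquad\mathbb E_\pi\Phi^2\le\mu\,\mathbb P_\infty(B)\,q_1(1+n^z/\lambda).$$
In the first expectation we may replace $v_0$ by $\hat v(t)$. By Cauchy–Schwarz,
$$G_s\ge\frac{r^2\pi(U)^2\mathbb P_\infty(B)}{4\mu}\cdot\frac{q_1}{1+n^z/\lambda}.$$
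Let $\theta$ attain $\Xi_\delta(z)$, put $z_1=\delta\Lambda'(1+\theta)$, and take $\lambda=n^{z_1}e^{-\omega}$. By (10), $q_1\ge n^{-\theta z_1+\delta\Lambda(1+\theta)-o(1)}$. Optimality of $\theta$ gives $(z-z_1)_+=\theta(z-z_1)$, also when $\theta$ is an endpoint. So the last factor is at least $n^{-\Xi_\delta(z)-o(1)}$. ∎

*Proof of Lemma 3.* We work on $\mathcal G$.

*Early times.* For $x\le1/D$, take $U$ from Lemma 6 with $\theta=1$, in a cap away from $\hat v(s)$. Then $|U|=n^{1-xD+o(1)}$ and $\pi(U)\ge n^{1-o(1)}/Z$. Lemma 8, with $r=R/2$, $\mu=1$ and $B$ the sure event, gives
$$G_s\ge(n/Z)^2\,n^{a-\Xi_\delta(1-xD)-o(1)}.\tag{14}$$
Now use $Z\le n^{1+o(1)}$.

*Upper bound at late times.* We have $G_s\le\mathbb E_\pi\|\hat v(t)-v\|^2$ and $\|\hat v(t)-v\|\le2\rho\,\pi'(K\setminus\{v\})+2R\,\pi'(F)$. Let $M_F=\sum_F\pi_uL_u$, which is independent of $L_v$ under $\mathbb P_\infty$. For $\theta\in[0,1]$,
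$$\mathbb E_\pi[\pi'(F)^2]\le\mathbb E_\infty[M_F^{1+\theta}M^{-\theta}]\le\mathbb E_\infty[M_F^{1+\theta}]\ \mathbb E_\infty[(\pi_vL_v)^{-\theta}].$$
Applying Minkowski's inequality to $M_F$, we obtain
$$G_s\le8\rho^2\pi(K\setminus\{v\})+8R^2\pi_v^{-\theta}\pi(F)^{1+\theta}n^{\delta\Psi(\theta)}.\tag{15}$$
Insert (13) and optimize over $\theta$.

*Lower bound at late times.* We use an event on which $v$ and its neighbors lose weight together. Let $\theta$ attain the maximum in $\Gamma(x,\delta)$, and put $z'=\delta\Lambda'(-\theta)<0$. Let $C_w$ be the set of window signals entering $L_w$. Let $B$ be the event that, for every $w\in K$, the $\ell$-sum over $C_v\cap C_w$ is within $\omega$ of $\Lambda'(-\theta)|C_v\cap C_w|$. It depends only on $C_v$. By (10) with tilt $-\theta$,
$$\mathbb P_\infty(B)=n^{\theta z'+\delta\Lambda(-\theta)+o(1)}.$$

For $w\in F$ we have $\mathbb P_w(B)=\mathbb P_\infty(B)$. For $w\in K$, take $\alpha$ from Lemma 7. Then
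$$\pi_w\le\frac{X_w}{X_v}\le n^{-(1-\alpha)xJ+o(1)},\qquad\frac{\mathbb P_w(B)}{\mathbb P_\infty(B)}\le e^{\Lambda'(-\theta)|C_v\cap C_w|+\omega}\le n^{\alpha z'+o(1)}.$$
Since $g=x(D-\Lambda'(\beta))\le xJ$, summing over $w$ gives
$$\mathbb P_\pi(B)\le\mathbb P_\infty(B)\,n^{\max(z',-g)+o(1)}.$$

Apply Lemma 8 with $U=\{u\}$, where $u$ is the vertex in (13) from a cap away from $\hat v(s)$. Take $\mu=n^{-g}e^{C\omega}$ and $z=(g+z')_++o(1)$. This yields
$$\log_nG_s\ge a-g+\theta z'+\delta\Lambda(-\theta)-\Xi_\delta(g+z')-o(1).$$
The concave functions $\vartheta(g+z')-\delta\Lambda(1+\vartheta)$ and $\vartheta g-\delta\Psi(\vartheta)$ have the same derivative at $\vartheta=\theta$. So $\theta$ also attains $\Xi_\delta(g+z')$, and the right side equals $\Gamma(x,\delta)-o(1)$. ∎

*Proof of Lemma 4.* The first inequality holds because $\hat v$ is a martingale. Since $\sum_{V_n}u=0$, we can write $\hat v(k)=Y/\bar X$, where
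$$Y=\frac1n\sum_uu\,(X_u(k)-1),\qquad\bar X=\frac1n\sum_uX_u(k).$$
Thus $\mathbb E\|\hat v(k)\|^2=\mathbb E_\infty[\|Y\|^2/\bar X]$, and $\|Y\|\le R\bar X$. Let $p=1+\theta\in[1,2]$. Treating $\bar X\ge1/2$ and $\bar X<1/2$ separately gives
$$\|Y\|^2/\bar X\le2R^2\big(\|Y/R\|^p+|\bar X-1|^p\big).$$
The variable $\bar X-1$ and each coordinate of $Y/R$ have the form $n^{-1}\sum_uc_u(X_u(k)-1)$ with $|c_u|\le1$. Within each residue class modulo $2k+1$, the terms are independent and centered under $\mathbb P_\infty$. For such terms, $\mathbb E|\sum\xi_i|^p\le2\sum\mathbb E|\xi_i|^p$ by [14]. There are $n^{o(1)}$ classes, so both $p$th moments are at most $n^{-\theta+o(1)}e^{h(k)\Lambda(1+\theta)}$. Optimize over $\theta$. ∎

*Proof of Lemma 5.* Let $\hat w$ maximize $\pi_uL_u$. By (4),
$$S_s-G_s\le\mathbb E[\|\hat w-v_0\|^2\mid\mathcal F_s].$$
By (11) at time $t$, errors at distance at most $4\rho$ contribute at most $e^{-c\tau}$ to the unconditional expectation.

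For a larger error, either exactly one of $v_0,\hat w$ lies in $F$, or both do. Here $K$ and $F$ are held fixed and the source is drawn from $\pi$. Fix $\theta\in(0,1)$. For $u\in F$ and $w\in K$ at distance more than $4\rho$, each of the two ordered errors has conditional probability at most
$$\mathbb E_\infty\min(\pi_uL_u,\pi_wL_w)\le\pi_u^{1-\theta}n^{\delta\Psi(-\theta)}.$$
The conditional probability that the source is $u\in F$ and $\hat w\in F\setminus\mathcal N_u(4\rho)$ is at most
$$\mathbb E_\infty\Big[(\pi_uL_u)^{1-\theta}\Big(\sum_{w\in F\setminus\mathcal N_u(4\rho)}\pi_wL_w\Big)^\theta\Big]\le\pi_u^{1-\theta}n^{\delta\Lambda(1-\theta)}\pi(F)^\theta,$$
by independence and Jensen's inequality.

Let $\mathcal O_s=\{X_v\ge n^{xD-\varepsilon},\ \sum_FX_u^\beta\le n^{\beta(\varphi+\varepsilon)}\}$. Chernoff's bound and (12) give $\mathbb P(\mathcal O_s^c)\le n^{-c}$. If $\eta$ is small enough that $g(x)\ge a-\varepsilon$, then on $\mathcal O_s$ we have $\sum_F\pi_u^p\le n^{-p(a-3\varepsilon)}$ for $p\in[\beta,1]$. Provided $1-\theta\ge\beta$, the large errors therefore contribute at most
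$$n^{3\varepsilon+o(1)}\big(n^{\theta a+\delta\Psi(-\theta)}+n^{\delta\Lambda(1-\theta)}\big).$$
For small $\eta$, both $\delta J-a$ and $1-\beta$ are bounded below by positive constants. Since $\Psi(-\theta)=-J\theta+O(\theta^2)$, a small fixed $\theta$ makes both exponents in the parentheses uniformly negative. Finally choose $\varepsilon$, and then $\eta$, sufficiently small. ∎

## C. Characterizing the Bayes risk

Applying (11) to the maximum likelihood estimator gives
$$\mathbb ES_s\le4s^2|\mathcal N(2s)|e^{2s\Lambda(1/2)}+4R^2n^{1+2x\Lambda(1/2)}.$$
Take $\bar x$ large enough that $\mathbb ES_{\bar s}\to0$. Stopping at $\bar s$ then has risk $O(\tau^d)$. Together with Theorem 1, this shows that $\mathcal R(T_{opt})\asymp\tau^d$.

*Proof of Theorem 2(a).* Write $T=T^{(k)}$ and $\mathcal A_s=\{G_s\le|\mathcal N(\rho)|\}$. By (3), (4), (5) and the supermartingale property of $S$,
$$\mathcal R(T)-\mathcal R(T_{opt})\le\mathbb E[S_T;T<T_{opt}]\le\mathbb ES_{\bar s}+|\mathcal N(\rho)|\,\mathbb P(T<T_{opt})+\sum_{s\le\bar s}\mathbb E[S_s-G_s;\mathcal A_s].$$
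The first two terms are $o(\tau^d)$. It suffices to prove that
$$\mathbb E[S_s-G_s;\mathcal A_s]\le e^{-c\tau}.\tag{16}$$

Replace $x,\delta$ by $Dx,D\delta$, which amounts to setting $D=1$. Put $m=2\sqrt x-x\le1$. Then $\varphi=1$ for $x\le1$, and $\varphi=m$ for $x\ge1$. Also $J=2$, and
$$\Xi_\delta(z)\le\min\{(z-\delta)_+,\ (z-\delta)_+^2/(4\delta)\}.$$
Let $x_0=(\sqrt{1+a}-\sqrt a)^2$.

*Step 1: a likely event.* Let $\mathcal H$ be the event that Lemma 6 holds with $\theta=1$ (if $x\le1$) and with $\theta=x^{-1/2}$ (if $x\ge x_0$), and that
$$\sum_u\min(1,X_un^{-\varphi})\le(\log n)^C.\tag{17}$$
By (12), the terms of (17) with $u\in F$ have total mean at most $1$. They are independent within each residue class modulo $2\rho+1$, so the sum over a class exceeds $12\log n$ with probability $O(n^{-12})$. The other terms contribute at most $|K|$. Hence $\mathbb P(\mathcal H^c)=O(n^{-10})$, and $\mathcal H^c$ can be ignored in (16).

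Call $u$ *heavy* if $X_u>n^\varphi$. On $\mathcal H$ there are polylogarithmically many heavy vertices, and the others have total likelihood at most $n^{\varphi+o(1)}$. If $x\ge x_0$, each cap also contains a vertex with $X_u\ge n^{m-o(1)}$.

For $b\ge\max(1,x)$ and fixed $\varepsilon>0$, we have
$$\mathbb P(Z\ge n^{b+2\varepsilon},\mathcal H)\le n^{-(b-x)^2/(4x)-c}.\tag{18}$$
Indeed, on this event some $X_u$ exceeds $n^{b'}$, where $b'=b+\varepsilon$. The variable $\log_nX_u$ is Gaussian with variance $2x/\log n$. Its mean is at most $x$ on $K$ and equals $-x$ on $F$. A union bound gives $(|K|+n^{1-b'})n^{-(b'-x)^2/(4x)}$, which implies (18).

*Step 2: the gain from a single vertex.* Suppose that $\pi_u=n^{-\gamma}\ge n^{-a}$, $X_u=n^\xi$ and $\|u-\hat v(s)\|\ge(\log n)^2$. We claim that on $\mathcal H$,
$$G_s\ge\|u-\hat v(s)\|^2\,n^{-\gamma-\Xi_\delta(\max\{\gamma-\delta,\ \varphi-\xi\})-o(1)}.\tag{19}$$
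As long as some vertex within distance $4\rho$ has more than twice the current posterior weight, move to it. There are $O(\log n)$ moves, with total displacement $o((\log n)^2)$, and they only improve the exponent in (19). We may therefore assume that $\pi(\mathcal N_u(4\rho))\le\mu:=2|\mathcal N(4\rho)|\pi_u$.

Let $B$ be the event that $L_w\le n^{-\delta}e^\omega$ for every heavy $w\notin\mathcal N_u(4\rho)$. Then $\mathbb P_\infty(B)\to1$, and $\mathbb P_w(B)\le n^{-\delta}e^\omega$ for each such $w$. Consequently,
$$\mathbb P_\pi(B)\le n^{o(1)}\big(n^{-\delta}+n^\varphi/Z+\pi_u\big).$$
Since $Z=n^{\xi+\gamma}$, Lemma 8 with $U=\{u\}$ proves (19).

Now fix $\gamma_1\in[0,a]$. Split $S_s=\sum_u\pi_u\|u-\hat v(s)\|^2$ into the nonheavy vertices, the heavy vertices with $\gamma>\gamma_1$, and the remaining heavy vertices. Vertices within $(\log n)^2$ of $\hat v(s)$ contribute $n^{o(1)}$, and (19) applies to the rest of the last group. On $\mathcal H\cap\mathcal A_s$ we obtain
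$$S_s\le n^{o(1)}\big(n^{a+\varphi}/Z+n^{a-\gamma_1}+n^{\Xi_\delta(\gamma_1-\delta)}\big).\tag{20}$$

*Step 3: early times, $x\le x_0$.* Since $\kappa>\kappa_0$, (14) shows that $Z\ge n^{1+2\varepsilon}$ on $\mathcal H\cap\mathcal A_s$ for some $\varepsilon>0$. In this range $(1-x)^2\ge4ax$. So (18) with $b=1$, together with $S_s\le R^2$, proves (16).

*Step 4: late times, $x\ge x_*-\eta$.* Choose $\eta$ so that Lemma 5 applies, $x>1$ and $2\delta>a$. Then $\Xi_\delta(a-\delta)=0$. Take a vertex $u$ with $X_u\ge n^{\varphi-o(1)}$ in a cap away from $\hat v(s)$. By (19), $\pi_u\le n^{-a+o(1)}$ on $\mathcal H\cap\mathcal A_s$, and so $Z\ge n^{a+\varphi-o(1)}$. Then (20) with $\gamma_1=a$ gives $S_s\le n^{o(1)}$. Splitting according to $\mathcal O_s$ and using Lemma 5 proves (16).

*Step 5: intermediate times, $x_0\le x\le x_*-\eta$.* Put
$$b=2\sqrt{x(a+\varphi)}-x,\qquad\gamma_1=b-m.$$
Then $b\ge\max(1,x)$ and $(b-x)^2/(4x)=a+\varphi-b$. Step 6 shows that, for $\delta=\delta_\kappa(x)$,
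$$\gamma_1+\Xi_\delta(\max\{\gamma_1-\delta,\ \varphi-m\})<a.\tag{21}$$
By compactness, the gap in (21) is uniform in $x$.

If $Z\le n^{b+2\varepsilon}$ for a small enough $\varepsilon$, then (19), applied to a vertex with $X_u\ge n^{m-o(1)}$ in a cap away from $\hat v(s)$, gives $G_s\ge n^c$. Thus $Z\ge n^{b+2\varepsilon}$ on $\mathcal H\cap\mathcal A_s$. By (18), this event has probability at most $n^{-(a+\varphi-b)-c}$. On it, (20), (21) and $m\le\varphi$ give $S_s\le n^{a+\varphi-b+o(1)}$. This proves (16).

*Step 6: proof of (21).* Write $\sqrt x=1+q$, $\sqrt{x_*}=1+q_*$ and $p=\sqrt{a+\varphi}-1$. Then $\gamma_1=2p\sqrt x$ and $a=2q_*(1+q_*)$. Let $\zeta=a/(2x_*)=q_*/(1+q_*)$. Since $\kappa>\kappa_1$ and $\delta_\kappa(x)/x$ decreases, we have $\delta\ge\zeta x$. Therefore
$$\gamma_1+\Xi_\delta(\gamma_1-\delta)\le\gamma_1+\frac{(\gamma_1-2\zeta x)_+^2}{4\zeta x}.$$
If $\gamma_1\le2\zeta x$, the right side is less than $a$. Otherwise it equals $P(q)/\zeta$, where $P(q)=p^2+\zeta^2(1+q)^2$.

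At $q=q_*$ we have $p=q_*$ and $P=a\zeta$. So it suffices to show that $P$ is strictly increasing up to $q_*$. For $q\le0$ this is clear, since $p$ is constant. For $0<q<q_*$ we have $(1+p)^2+q^2=1+a$ and $q<p$, and
$$P'(q)=2(1+q)\Big(\zeta^2-\frac p{1+p}\cdot\frac q{1+q}\Big).$$
The product of the two fractions equals $\zeta^2$ at $q_*$. Its logarithmic derivative is $\frac1{q(1+q)}-\frac q{p(1+p)^2}>0$. Hence $P'>0$.

This proves (21) for $x\ge1$, where $\varphi=m$. For $x_0\le x<1$, put $y=1-\sqrt x$, so that $\varphi-m=y^2$. Here $a=p^2+2p$ and $a-\gamma_1=p^2+2py>0$. It remains to show that $y^2-\delta<p^2+2py$.

This is immediate if $y\le2p$. If $y>2p$, note that $x\ge x_0$ means $(p+y)^2\le a$. Hence
$$y^2-p^2-2py=(p+y)^2-2p^2-4py<a-10p^2<\frac{1-a}2<\delta.$$
The middle inequality is equivalent to $6p-17p^2<1$, which always holds. The last follows from $\kappa>\kappa_0$ by taking $\theta=1$ in (7). ∎

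*Proof of Theorem 2(b).* Let $d=1$, so that $\kappa_*=\kappa_1$. First take $\kappa=\kappa_1$, so that $\delta_\kappa(x_*)=a/J$. Define
$$A_1=\frac{(J\delta_\kappa'(x_*))^2}{2\delta_\kappa(x_*)\Psi''(0)},\qquad A_2=\frac{g'(x_*)^2}{2x_*\Lambda''(1)}.$$
Suppose that $A_2<A_1$, and pick $A$ between them. For small $\varepsilon>0$, put $x=x_*-\varepsilon$ and $\tilde g=a-A\varepsilon^2$. Define $\xi>0$ by $x\Lambda'(1+\xi)=\varphi(x)+\tilde g$. Taylor expansion gives
$$\max_{0\le\theta\le1}[\theta\tilde g-\delta_\kappa(x)\Psi(\theta)]=A_1\varepsilon^2+O(\varepsilon^3),$$
$$\chi:=x\big[\xi\Lambda'(1+\xi)-\Lambda(1+\xi)\big]=A_2\varepsilon^2+O(\varepsilon^3).$$
Fix $\varepsilon$ so that $a-\tilde g$ lies strictly between these two quantities. By continuity, this remains true for some $\kappa>\kappa_1$.

Take $s$ with $h(s)/\log n\to x$, and change the law of the signals entering $X_v(s)$ to $Q_{1+\xi}$. The far likelihoods are unaffected, and (11) still holds by stochastic monotonicity. So, with probability tending to one under this law, $\log X_v$ is within $\omega$ of its mean, $\pi_v=1-o(1)$, and (13) holds with $\tilde g+o(1)$ in place of $g$.

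On this event, (15) gives $G_s\le1$, while the proof of Lemma 2 gives $S_s\ge n^{a-\tilde g-o(1)}$. By (10), the event has probability $n^{-\chi+o(1)}$ under the original law. Using (5) and the supermartingale property,
$$\mathcal R(T^{(k)})\ge\mathbb E[S_s;G_s\le1]\ge n^{a-\tilde g-\chi-o(1)}\ge n^c.$$

It remains to find laws with $A_2<A_1$. Start from two distinct positive laws on two letters, and let $N$ be large. Add a letter with $Q_0$-mass $N^{-1/2}$ and $\ell=-N$, and a letter with $Q_1$-mass $N^{-6}$ and $\ell=N^4$. Rescale the original masses so that both totals are one.

As $N\to\infty$, the number $D$ and the function $\Lambda$ on $[0,1]$ converge to those of the original pair. By convexity, so does $\Lambda'$ on $(0,1)$. The value $\beta(x_*)$ is the root of $D-\Lambda'(\beta)=aI(\beta)$, so it converges in $(0,1)$. Hence $x_*$ and $g'(x_*)$ have positive finite limits.

Meanwhile $J\sim N^{1/2}$, $\Lambda''(0)\sim N^{3/2}$ and $\Lambda''(1)\sim N^2$, so $\Psi''(0)\sim N^2$. Since $\delta_\kappa(x)=\kappa^2+2\kappa\sqrt x$ and $\kappa_1\to0$, we have $J\delta'_{\kappa_1}(x_*)\sim a/(2x_*)$. Therefore $A_1\asymp N^{-3/2}$ and $A_2\asymp N^{-2}$, and any sufficiently large fixed $N$ works. ∎
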